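# Sure Selection by Cross-Covariance Ranking for the Mutually-Exciting Multivariate Hawkes Process

Claude

*Autonomous unpublished manuscript*

**Abstract:** Thresholding the cross-covariances of a mutually-exciting Hawkes process is known to retain the edges of the underlying graph. We ask which of the retained pairs *must* be edges. Score each ordered pair by the peak of its cross-covariance, divided by the product of the two mean intensities. In every stable network, two nodes that are each other's highest-scoring partner are adjacent. No other normalization by the intensities, and no other $L^q$ norm, has this property. If the nodewise branching ratio is below $1/2$, the best predecessor of each node is a parent. If it is below $1/3$, the maximum spanning forest consists of correctly oriented edges. Both constants are sharp, and no condition on degrees or cycles is needed. The constant $1/2$ is also the sharp threshold for the lasso. Below it, with high probability, the lasso estimate lies pointwise between zero and the true transfer functions, without a sparsity or irrepresentable assumption.

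**MSC 2020 subject classifications:** Primary 60G55; secondary 62M10, 62H22, 62J07.

**Keywords and phrases:** Hawkes process, screening, maximum principle, lasso, spanning forest.

## 1. Introduction

### 1.1. Overview of the Mutually-Exciting Hawkes Process

The process of Hawkes (1971) describes $p\ge2$ streams of events, such as spike trains, in which each event raises the chance of later ones. Its components $N_1,\dots,N_p$ have intensities

$$\lambda_j(t)=\mu_j+\sum_{k=1}^p\int\omega_{j,k}(t-t')\,\mathrm dN_k(t').\tag{1}$$

The edge set is $\mathcal E=\{(j,k):\omega_{j,k}\ne0\}$, and we call $k$ a *parent* of $j$ if $(j,k)\in\mathcal E$. Cycles and self-loops are allowed. Write $\Omega_{j,k}=\int\omega_{j,k}$.

**Assumption 1** *Each $\mu_j$ is positive. Each $\omega_{j,k}$ is non-negative, Lipschitz on $\mathbb R$, and zero outside $(0,b)$. The spectral radius of $\Omega$ is less than one.*

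By a *network* we mean the stationary version of such a process (Brémaud and Massoulié, 1996). Let $\Lambda_j$ be the mean intensity of $N_j$. The cross-covariance $V_{j,k}(\Delta)$ is the covariance density of $\mathrm dN_j(t)$ and $\mathrm dN_k(t-\Delta)$, with the atom at zero removed when $j=k$. It satisfies $V_{j,k}(-\Delta)=V_{k,j}(\Delta)$.

In the cluster representation (Hawkes and Oakes, 1974), an event is either spontaneous or triggered by one earlier event. Define

$$\rho_k=\sum_l\frac{\Omega_{k,l}\Lambda_l}{\Lambda_k}=1-\frac{\mu_k}{\Lambda_k},\qquad\gamma_k=\sum_l\Omega_{l,k}.$$

Thus $\rho_k$ is the fraction of the events of node $k$ that are triggered, and $\gamma_k$ is the mean number of events that one of them triggers directly. Put

$$\rho=\max_k\rho_k,\qquad\kappa=\max_k(\rho_k+\gamma_k),\qquad r=\max_k\max(\rho_k,\gamma_k).$$

Every network has $\rho<1$. We call $r$ the *nodewise branching ratio*. When the mean intensities are equal, it is the largest row or column sum of $\Omega$.

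### 1.2. Screening and Selection for the Hawkes Process

Chen, Witten and Shojaie (2017) observed that $V_{j,k}\ge\Lambda_k\omega_{j,k}$, and deduced that thresholding estimated cross-covariances has the sure screening property. Their theorem concerns the bottom of the ranking of pairs, which contains no strong edge. Common inputs and indirect paths also create covariance (Pernice et al., 2011), and in one of the simulations of Chen, Witten and Shojaie, non-adjacent pairs score about as highly as edges.

We study the top of the ranking. *Can the rank of a pair guarantee that it is an edge?*

The closest result that we know is due to Linkerhägner et al. (2026). For a known exponential kernel, bounded in-degree and comparable edge weights, they show that parents outrank non-parents once the coupling is sufficiently weak. Mossel and Sridhar (2026) recover the undirected graph by other statistics, without stationarity. Maximum spanning trees are classical when the true graph is a tree (Chow and Liu, 1968), and also arise for totally positive Gaussian models (Lauritzen, Uhler and Zwiernik, 2019). We allow arbitrary graphs and unknown transfer functions of unequal size. One of our guarantees needs no weak coupling. For the others, we find exactly how weak the coupling must be.

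The question also bears on penalized estimation. Hansen, Reynaud-Bouret and Rivoirard (2015) prove oracle inequalities for the Hawkes lasso. To exclude false edges, one ordinarily assumes an irrepresentable condition (Zhao and Yu, 2006), as Denis et al. (2024) do for Hawkes processes. Bento, Ibrahimi and Montanari (2010) verify such a condition for Laplacian diffusions, whose covariance is a Green function. A Green function obeys the maximum principle of potential theory (Dellacherie, Martínez and San Martín, 2014). The Hawkes covariance is a product of *two* Green functions, and the principle can fail. We show that it holds when $\kappa<1$.

### 1.3. Organization of Paper

Section 2 gives three selection rules and the guarantees for them and for the lasso. Section 3 shows that the score and the thresholds cannot be improved. Section 4 proves the theorems, and Section 5 discusses their scope. The lemmas are proved in the Appendix.

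## 2. Three Edge Selection Rules

### 2.1. Approach

Fix $B\ge b$, and define

$$R_{j,k}=\frac{V_{j,k}}{\Lambda_j\Lambda_k},\qquad S_{j,k}=\max_{0\le\Delta\le B}R_{j,k}(\Delta),\qquad W_{j,k}=\max(S_{j,k},S_{k,j}).\tag{2}$$

The *score* $S_{j,k}$ is the peak of the normalized correlogram on the side where $j$ follows $k$. For $\zeta\ge0$, the screened set is $\{(j,k):S_{j,k}>\zeta\}$. We consider three ways of selecting pairs from it.

* **Rule 1 (best partner).** Select $(j,k)$, with $j\ne k$, if $S_{j,k}=\max_{l\ne k}W_{k,l}$.
* **Rule 2 (best predecessor).** Select $(j,k)$ if $S_{j,k}=\max_lS_{j,l}$.
* **Rule 3 (spanning forest).** Take a maximum-weight spanning forest of the undirected screened graph, with weights $W_{j,k}$. Orient each link according to the larger of its two scores.

Rule 1 selects every screened pair of nodes that are each other's best partner. In particular, it selects the highest-scoring screened pair of distinct nodes.

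Suppose that the process is observed on $[0,T]$, with $T\ge2$. Let $\widehat\Lambda_j=N_j([0,T])/T$. Choose $h$ with $B/h$ an integer, and let $I_m=((m-1)h,mh]$ for $1\le m\le B/h$. We estimate the score by

$$\widehat S_{j,k}=\max_m\frac1{Th\widehat\Lambda_j\widehat\Lambda_k}\iint_{[0,T]^2}\mathbb 1\{t-t'\in I_m\}\,\mathrm dN_j(t)\,\mathrm dN_k(t')-1.\tag{3}$$

We also consider the least-squares lasso on these bins. Let $a_0\in\mathbb R$, and let $a_1,\dots,a_p$ be real functions that are constant on each $I_m$ and zero outside $(0,B]$. Write $\lambda^a(t)=a_0+\sum_k\int a_k(t-t')\,\mathrm dN_k(t')$. For each $j$, we let $\widehat\omega_{j,k}$ be the component $a_k$ of any solution of

$$\underset{a}{\text{minimize}}\quad\frac1{2T}\int_B^T\lambda^a(t)^2\,\mathrm dt-\frac1T\int_B^T\lambda^a(t)\,\mathrm dN_j(t)+\tau\sum_{k=1}^p\widehat\Lambda_k\int|a_k|.\tag{4}$$

No sign constraint is imposed.

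### 2.2. Theoretical Results

Our first result shows that the score of a non-edge is dominated by other scores.

**Theorem 1** *Suppose that Assumption 1 holds, and let $(j,k)\notin\mathcal E$.*

*(a) $S_{j,k}\le\rho\max_{l\ne k}W_{k,l}$.*

*(b) If $\kappa<1$, then $S_{j,k}\le\kappa\max_lS_{j,l}$.*

*(c) If $\kappa<1$ and a set $A$ of nodes contains exactly one of $j,k$, then $S_{j,k}\le(\rho+\kappa)\max_{l\in A,\,m\notin A}W_{l,m}$.*

**Corollary 1** *Under Assumption 1, the following hold for every $\zeta\ge0$.*

*(a) Rule 1 selects only edges.*

*(b) If $\kappa<1$, and in particular if $r<1/2$, Rule 2 selects only edges.*

*(c) If $\rho+\kappa<1$, and in particular if $r<1/3$, Rule 3 selects only edges. Moreover, deleting all false positives from the screened graph does not change its connected components.*

Connected components ignore direction. Part (a) allows hubs, dense graphs, and networks arbitrarily close to instability. Part (c) says that single-linkage clustering of the correlograms merges clusters only along true edges, although the graph need not resemble a tree.

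For bounds that are uniform in $p$, we need uniform regularity.

**Assumption 2** *For all $j$ and $k$, we have $\mu_j\ge\mu_{\min}>0$ and $\Lambda_j\le\Lambda_{\max}$, and $\omega_{j,k}$ has Lipschitz constant at most $\theta_0$.*

Unless stated otherwise, $c$, $C$ and $c_i$ are positive constants that depend only on $\mu_{\min},\Lambda_{\max},\theta_0,b$ and $B$.

**Theorem 2** *Suppose that Assumptions 1–2 hold, and that $T^{-1/3}\log(pT)\le h\le c_1$. With probability at least $1-(pT)^{-1}$, both of the following hold.*

*(a) $\max_{j,k}|\widehat S_{j,k}-S_{j,k}|\le c_2h$. Let $\vartheta$ equal $\rho$, $\kappa$ or $\rho+\kappa$ for Rule 1, 2 or 3, respectively. If $\vartheta<1$ and $\zeta\ge2c_2h/(1-\vartheta)$, then the rule, applied to $\widehat S$, selects only edges.*

*(b) Suppose that $\kappa<1$ and $h\le c_1(1-\kappa)$. Simultaneously for all $\tau\ge c_3h/(1-\kappa)$, every solution of (4) satisfies*

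$$\max\{\omega_{j,k}(\Delta)-2\tau,\,0\}\le\widehat\omega_{j,k}(\Delta)\le\omega_{j,k}(\Delta)\qquad\text{for all }j,k,\Delta.\tag{5}$$

*Furthermore, $\widehat\omega_{j,k}=0$ unless $\widehat S_{j,k}>\tau/(4\Lambda_{\max})$.*

By (5), the lasso selects no false edge and no false lag anywhere on this part of its path. It also selects every edge whose transfer function exceeds $2\tau$ somewhere. It therefore recovers $\mathcal E$ exactly if all edges do so. We have assumed neither sparsity nor any condition on the Gram matrix.

The accuracy in part (a) can be of order $T^{-1/3}\log(pT)$, with no dependence on the maximum in-degree $s$ or on the spectral norm of $\Omega$. The corresponding accuracy in Chen, Witten and Shojaie (2017) is $s^{1/2}T^{-1/6}$, for $\log p\lesssim T^{1/6}$.

**Remark 1** *Chen, Witten and Shojaie (2017) propose restricting a penalized estimator to the screened set. In the setting of Theorem 2(b), screening $\widehat S$ at any level $\zeta\le\tau/(4\Lambda_{\max})$ leaves the solutions of (4) unchanged.*

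## 3. Sharpness

### 3.1. The Score and the Thresholds

**Theorem 3** *Fix $B\ge b>0$.*

*(a) Let $\psi$ be a positive symmetric function on $(0,\infty)^2$, and let $q\in[1,\infty]$. Rank pairs of distinct nodes by $\psi(\Lambda_j,\Lambda_k)\|R_{j,k}\|_{L^q[-B,B]}$. Unless $\psi$ is constant and $q=\infty$, there are networks in which a non-adjacent pair outranks every adjacent pair. Their matrices $\Omega$ can have arbitrarily small spectral norm.*

*In (b) and (c), let $\bar\rho,\bar\gamma\in(0,1)$, and consider acyclic networks with $\Lambda_k=1$, $\rho_k\le\bar\rho$ and $\gamma_k\le\bar\gamma$ for all $k$.*

*(b) If $\bar\rho+\bar\gamma>1$, then in one such network Rule 2, with $\zeta=0$, selects a non-parent of some node $j$. The lasso fails at the same node: if $T^{-1/3}\log(pT)\le h\le c$, then with probability at least $1-(pT)^{-1}$, for all $\tau\ge Ch$, every solution of (4) selects either no node or some non-parent. Here $c$ and $C$ depend on the network and on $B$.*

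*(c) If $2\bar\rho+\bar\gamma>1$, then in one such network Rule 3, with $\zeta=0$, selects a non-edge.*

Taking $\bar\rho=\bar\gamma$ shows that the constants $1/2$ and $1/3$ cannot be increased. Since all mean intensities equal one in these examples, another normalization by the intensities would not help. Part (a) covers both the raw cross-covariance and the correlation-type scaling $V_{j,k}/(\Lambda_j\Lambda_k)^{1/2}$.

### 3.2. The Comparison Sets

Rule 2 maximizes the score over a *row*, $\{(j,l):1\le l\le p\}$. Rule 3 maximizes it over *cuts*, where a cut is the set of ordered pairs with exactly one entry in a given set of nodes. Very weak coupling does not produce any further comparison set.

Call a set $\mathcal F$ of ordered pairs *reliable* if, for some $r_0>0$ and every network on $\{1,\dots,p\}$ with $r<r_0$, each maximizer of $S$ over $\mathcal F$ that has a positive score is an edge.

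**Proposition 1** *A set of ordered pairs is reliable if and only if it is a union of rows and cuts. In that case $r_0=1/3$ suffices.*

## 4. Proofs of Theoretical Results

### 4.1. A Factorization of the Wiener-Hopf Operator

Let $\mathbf\Lambda=\operatorname{diag}(\Lambda_j)$ and $\Pi_{j,k}=\Lambda_k\omega_{j,k}/\Lambda_j$. Row $j$ of $\Pi$ has total mass $\rho_j$. Let $\delta_0$ be the identity for matrix convolution, and set

$$\Psi=\sum_{n\ge0}\omega^{*n},\qquad\Gamma=\sum_{n\ge0}\Pi^{*n}=\mathbf\Lambda^{-1}\Psi\mathbf\Lambda.$$

Write $F^\dagger(\Delta)=F(-\Delta)^{\mathrm T}$. The covariance formula of Hawkes (1971), in its time-domain form (Bacry and Muzy, 2016), is $\mathbf\Lambda\delta_0+V=\Psi*\mathbf\Lambda\Psi^\dagger$. Equivalently,

$$\mathbf\Lambda^{-1}\delta_0+R=\Gamma*\mathbf\Lambda^{-1}\Gamma^\dagger.\tag{6}$$

In particular, $R_{j,k}\ge\omega_{j,k}/\Lambda_j\ge0$ on $\mathbb R$. Convolving (6) on the left with $\delta_0-\Pi$ gives the Wiener-Hopf equation

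$$R_{j,k}(\Delta)=\frac{\omega_{j,k}(\Delta)}{\Lambda_j}+\sum_l(\Pi_{j,l}*R_{l,k})(\Delta),\qquad\Delta\ge0.\tag{7}$$

It also gives (7) for all real $\Delta$ when no directed path leads from $j$ to $k$.

For a row vector $\nu$ of bounded measurable functions on $\mathbb R$, define

$$(U\nu)_k=\nu_k+\sum_l\Lambda_l\,\nu_l*R_{l,k}.$$

We regard such vectors as functions of a node and a lag. The operator $U$ preserves non-negativity, and (7) reads

$$U\omega_{j,\cdot}=\Lambda_jR_{j,\cdot}\quad\text{at non-negative lags}.\tag{8}$$

By (6), $U\nu=\nu*\Psi*\Gamma^\dagger$. Hence $x=U\nu$ and $y=\nu*\Psi$ are bounded and satisfy

$$y=\nu+Qy,\qquad x=y+Px,\tag{9}$$

where

$$(Qy)_k(u)=\sum_l\int\omega_{l,k}(v)\,y_l(u-v)\,\mathrm dv,\qquad(Px)_k(u)=\sum_l\int\Pi_{k,l}(v)\,x_l(u+v)\,\mathrm dv.$$

At node $k$, these non-negative operators have total masses $\gamma_k$ and $\rho_k$, whose sum is at most $\kappa$.

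### 4.2. Technical Lemmas

The first lemma gives regularity with no dependence on the degrees.

**Lemma 1** *Under Assumption 1, each $R_{j,k}$ is bounded by $(1-\rho)^{-1}\max_{l,m}\|\omega_{l,m}\|_\infty/\Lambda_l$. The same bound holds with Lipschitz constants in place of supremum norms.*

The next lemma is the maximum principle. It allows $\nu$ to be signed, which is what we need for the lasso.

**Lemma 2** *Suppose that Assumption 1 holds with $\kappa<1$. Let $\nu$ be bounded, let $x=U\nu$, and let $M\ge0$. Suppose that $x\le M$ wherever $\nu\ne0$, and that $x\ge\kappa M$ wherever $\nu<0$. Then, everywhere,*

$$0\le\nu\le x\le\min(M,\ \nu+\kappa M).$$

For example, if $\nu$ vanishes off a set on which $U\nu=1$, then $0\le U\nu\le\kappa$ off that set. This is the irrepresentable condition for positive signs, and it holds for every support.

The last lemma contains all of the probabilistic analysis.

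**Lemma 3** *Suppose that Assumptions 1–2 hold, and that $T^{-1/3}\log(pT)\le h\le c$. With probability at least $1-(pT)^{-1}$, the following hold.*

*(a) $\max_{j,k}|\widehat S_{j,k}-S_{j,k}|\le Ch$.*

*(b) Whenever $0<\eta\le1/2$, $h\le c\eta$ and $\tau\ge Ch/\eta$, problem (4) has a solution for every $j$. For every solution, $x=U(\omega_{j,\cdot}-\widehat\omega_{j,\cdot})$ satisfies, for all $k$ and all $u\in(0,B]$,*

$$|x_k(u)|\le(1+\eta)\tau,\qquad x_k(u)\operatorname{sign}\widehat\omega_{j,k}(u)\ge(1-\eta)\tau\ \text{ if }\widehat\omega_{j,k}(u)\ne0.\tag{10}$$

### 4.3. Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Fix $\Delta\in[0,B]$. Since $b\le B$, the convolutions in (7) involve only lags in $[-B,B]$, where $R_{l,k}\le W_{l,k}$.

(a) As $\omega_{j,k}=0$, both the first term of (7) and the term with $l=k$ vanish. The remaining terms sum to at most $\rho_j\max_{l\ne k}W_{l,k}$.

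(b) Apply Lemma 2 with $\nu=\omega_{j,\cdot}/\Lambda_j\ge0$ and $M=\max_lS_{j,l}$. Its hypothesis holds by (8). Since $\nu_k=0$, we obtain $R_{j,k}(\Delta)\le\kappa M$.

(c) Replacing $A$ by its complement if necessary, assume that $j\in A$. Let $M$ be the largest score across the cut, and let $\nu_l=\mathbb 1\{l\notin A\}\,\omega_{j,l}/\Lambda_j$. If $\nu_l(u)\ne0$, then $l\notin A$ and $0<u<b$, so (8) gives $(U\nu)_l(u)\le R_{j,l}(u)\le M$. Lemma 2 therefore gives $(U\nu)_k\le\kappa M$. By (7),

$$R_{j,k}(\Delta)=(U\nu)_k(\Delta)+\sum_{l\in A}(\Pi_{j,l}*R_{l,k})(\Delta)\le\kappa M+\rho_jM,$$

because each pair $(l,k)$ in the sum crosses the cut. □

**Proof of Corollary 1.** A pair selected by Rule 1 or Rule 2 has a positive score that equals the maximum in Theorem 1(a) or 1(b), respectively. A pair selected by Rule 3 attains the maximum in Theorem 1(c), with $A$ one of the two trees obtained by deleting its link. Otherwise, exchanging two links would increase the weight of the forest. In each case the factor in front of the maximum is less than one, so the pair is an edge.

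For the last claim, let $A$ be a component of the graph of screened true edges. If a screened pair crossed its cut, the largest score across the cut would exceed $\zeta$. By Theorem 1(c) that score would belong to an edge, contradicting the choice of $A$. □

### 4.4. Proof of Theorem 2

**Proof.** We work on the event of Lemma 3.

(a) The first claim is Lemma 3(a). As above, a selected pair attains the relevant maximum of $\widehat S$. If it were a non-edge, Theorem 1 would give

$$\widehat S_{j,k}\le\vartheta(\widehat S_{j,k}+c_2h)+c_2h.$$

Then $\widehat S_{j,k}\le2c_2h/(1-\vartheta)\le\zeta$, so the pair would not be in the screened set.

(b) Take $\eta=(1-\kappa)/2$ in Lemma 3(b). Put $\nu=\omega_{j,\cdot}-\widehat\omega_{j,\cdot}$, $x=U\nu$ and $M=(1+\eta)\tau$. Since $\nu$ vanishes outside $(0,B]$, (10) gives $x\le M$ wherever $\nu\ne0$. Wherever $\nu<0$, the estimate is positive, and so

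$$x\ge(1-\eta)\tau=(\kappa+\eta)\tau\ge\kappa M.$$

Lemma 2 yields $0\le\nu\le x\le2\tau$. Since $x\ge0$, (10) also rules out negative values of the estimate. This proves (5).

Finally, suppose that $\widehat\omega_{j,k}(u)>0$. By (8) and $\nu\le\omega_{j,\cdot}$, we have $\Lambda_jS_{j,k}\ge x_k(u)\ge\tau/2$. Hence $\widehat S_{j,k}\ge\tau/(2\Lambda_{\max})-c_2h$, which exceeds $\tau/(4\Lambda_{\max})$ if $c_3$ is large enough. □

### 4.5. Proofs of Theorem 3 and Proposition 1

We specify a network by its transfer functions and mean intensities, and set $\mu_k=(1-\rho_k)\Lambda_k$. If every $\rho_k<1$, then $\mathbf\Lambda^{-1}\Omega\mathbf\Lambda$ has row sums below one, so the network is stable.

Fix a Lipschitz function $f:\mathbb R\to[0,1]$ that vanishes outside $(0,b/2)$ and equals one on $[b/8,3b/8]$. Let $\phi$ be a Lipschitz probability density that vanishes outside $(0,\sigma)$, where $\sigma\le b/8$. As $\sigma\to0$, we have $\|\phi*f\|_q\to\|f\|_q$.

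**Proof of Theorem 3(a).** Suppose first that $\psi$ is not constant. By symmetry, there are numbers with $\psi(\Lambda_j,\Lambda_k)>\psi(\Lambda_*,\Lambda_k)$. Take nodes $j,k$ with mean intensities $\Lambda_j,\Lambda_k$. Join them through $n$ relay nodes $l$ of mean intensity $\Lambda_*$, with

$$\omega_{l,k}=\beta\Lambda_*f,\qquad\omega_{j,l}=\frac{\rho_0\Lambda_j}{n\Lambda_*}\,\phi,\qquad n=\lceil\beta^{-3/2}\rceil.$$

Here $\rho_0\in(0,1)$ and $\phi$ are fixed, and $\beta\to0$. The spectral norm of $\Omega$ is $O(\beta n^{1/2}+n^{-1/2})=o(1)$.

We have $\rho_j=\rho_0$, and $\rho_l=O(\beta)$ for each relay. Lemma 1 gives $R=O(\beta)$ uniformly. By (7), for every relay $l$, node $m$ and $\Delta\ge0$,

$$R_{l,m}(\Delta)=\omega_{l,m}(\Delta)/\Lambda_*+O(\beta^2).$$

Thus $R=O(\beta^2)$ between relays, at all lags. Using (7) again, $R_{m,l}(\Delta)=O(1/n+\beta^2)=o(\beta)$ for $m\in\{j,k\}$ and $\Delta\ge0$. The $L^q$ norm is therefore $\beta\|f\|_q+o(\beta)$ between a relay and its parent, and $o(\beta)$ between a relay and its child.

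On the other hand, (7) gives $R_{j,k}\ge\rho_0\beta\,\phi*f$. If $\rho_0$ is close to one and $\sigma$ is small, the non-adjacent pair $\{j,k\}$ outranks all adjacent pairs for small $\beta$.

Now let $\psi$ be constant and $q<\infty$. Take all mean intensities equal to one, and add a second family of $n$ relays that leads from $j$ to $k$ in the same way. The estimates for adjacent pairs are unchanged. The lower bound now holds for both $R_{j,k}$ and $R_{k,j}$, so

$$\|R_{j,k}\|_{L^q[-B,B]}\ge2^{1/q}\rho_0\beta\|\phi*f\|_q.$$

The same conclusion follows. □

**Proof of Theorem 3(b).** Choose $\rho_0<\bar\rho$ and $\gamma_0<\bar\gamma$ with $\rho_0+\gamma_0>1$. Take nodes $j,k$ and two groups $J_1,J_2$ of $n$ nodes each, and put $J=J_1\cup J_2$. All mean intensities are one, and the non-zero transfer functions are

$$\omega_{k,l}=\frac{\rho_0}n\phi\quad(l\in J_1),\qquad\omega_{l,k}=\frac{\gamma_0}n\phi\quad(l\in J_2),\qquad\omega_{j,l}=\beta f\quad(l\in J).$$

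The constraints involving $\bar\rho$ and $\bar\gamma$ hold if $n$ is large and $\beta$ is then chosen small.

By (6), $\int R_{l,m}$ equals zero within $J_1$, equals $\rho_0\gamma_0/n^2$ between the groups, and equals $\gamma_0^2(1+\rho_0^2/n)/n^2$ within $J_2$. Using also the direct edges at $k$, we obtain

$$\sum_{l\in J}\int R_{l,m}\le\frac3n\quad(m\in J),\qquad\sum_{l\in J}\int_{-\sigma}^{\sigma}R_{l,k}\ge\rho_0+\gamma_0.\tag{11}$$

Now (7) gives $S_{j,m}\le(1+3/n)\beta$ for every parent $m$ of $j$, whereas $R_{j,k}(b/4)\ge(\rho_0+\gamma_0)\beta$. So Rule 2 selects a non-parent when $n$ is large.

For the lasso, choose $\eta\in(0,1/2)$ with $(\rho_0+\gamma_0)(1-2\eta)>1+\eta$, and take $n\ge12/\eta$. Work on the event of Lemma 3. Suppose that a solution $\widehat\omega_{j,\cdot}$ is non-zero and supported on $J$, and put $\nu=\omega_{j,\cdot}-\widehat\omega_{j,\cdot}$ and $x=U\nu$.

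On $J$, (11) gives $|x-\nu|\le3\|\nu\|_\infty/n$. With (10), this gives first $\|\nu\|_\infty\le4\tau$, and then $|x-\nu|\le\eta\tau$ on $J$. A negative value of the estimate would give both $\nu>0$ and $\nu\le-(1-2\eta)\tau$, so the estimate is non-negative.

Where the estimate is positive, $\beta\ge\nu\ge(1-2\eta)\tau$, and such a point exists. Elsewhere on $J$, $\nu=\beta f$. Thus $\nu_l\ge(1-2\eta)\tau f$ for every $l\in J$. By (11),

$$x_k(b/4)\ge(\rho_0+\gamma_0)(1-2\eta)\tau>(1+\eta)\tau,$$

which contradicts (10). □

**Proof of Theorem 3(c).** Use the same construction, now with positive $\rho_0<\bar\rho$ and $\gamma_0<\bar\gamma$ such that $2\rho_0+\gamma_0>1$. Add a group $J_3$ of $n$ nodes with

$$\omega_{l,k}=\beta f,\qquad\omega_{j,l}=\frac{\rho_0}n\phi\qquad(l\in J_3).$$

The constraints again hold for large $n$ and small $\beta$. Covariances within $J\cup\{k\}$ are unaffected. In addition to (11), formula (6) gives $\int R_{k,m}\le2/n$ for $m\in J\cup\{k\}$.

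For such $m$ and for $l\in J_3$, equation (7) holds at all lags. It gives

$$0\le R_{l,m}-\mathbb 1\{m=k\}\,\beta f\le2\beta/n.$$

Together with (7) and (11), this shows that every edge across the cut defined by $A=\{j\}\cup J_3$ has score at most $(1+5/n)\beta$, whereas $R_{j,k}(b/4)\ge(2\rho_0+\gamma_0)\beta$. For large $n$, no edge attains the maximum across the cut. Every maximum spanning forest contains a link that attains it. □

**Proof of Proposition 1.** A maximizer over a union of rows and cuts is a maximizer over one of them. Sufficiency therefore follows from Theorem 1.

Conversely, let $\mathcal F$ be reliable. Take the network with unit mean intensities, edge set $\mathcal E=\mathcal F^c$, and transfer function $\beta f$ on each edge. For small $\beta$, reliability forces $S=0$ on $\mathcal F$.

Let $(j,l)\in\mathcal E$. If $(l,k)\in\mathcal E$, then (7) gives $R_{j,k}(b/2)\ge\beta^2(f*f)(b/2)>0$. If $(k,l)\in\mathcal E$, it gives $R_{j,k}(0)\ge\beta^2\int f^2>0$. In both cases $(j,k)\in\mathcal E$.

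By induction along paths, a node that has a parent has every node of its connected component as a parent. Hence $\mathcal F$ is the union of the rows of the parentless nodes and the cuts defined by the components. □

## 5. Discussion

Mutual excitation constrains both ends of the ranking of cross-covariances. Strong edges cannot lie at the bottom, and after the right normalization non-edges cannot lie at the top. This supports the practice of reading connections from the tallest correlogram peaks. It also shows that the peak should be measured relative to the product of the firing rates.

Our results require linear, non-negative interactions and the observation of all nodes. The lasso results concern (4), and do not cover group penalties or subsequent thresholding. The counterexamples concern particular procedures: the full second-order structure still determines the network (Bacry and Muzy, 2016). We have not optimized logarithmic factors. For fixed signal strength, Theorem 2 needs $T$ of order $\log^3p$, whereas order $\log p$ suffices in the parametric model of Linkerhägner et al. (2026).

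## Appendix A: Technical Proofs

### A.1. Proof of Lemma 1

**Proof.** The measure $\Psi$ is finite, so $\Psi-\delta_0=\omega*\Psi$ is bounded and Lipschitz. By (6), so is $R$. Let $K$ be the largest supremum norm of its entries. Since $R_{j,k}(-\Delta)=R_{k,j}(\Delta)$, non-negative lags suffice to compute $K$. Then (7) gives

$$K\le\max_{l,m}\|\omega_{l,m}\|_\infty/\Lambda_l+\rho K.$$

By the same symmetry and by continuity at zero, the largest Lipschitz constant on $\mathbb R$ equals the largest on $[0,\infty)$. The same argument therefore bounds it. □

### A.2. Proof of Lemma 2

**Proof.** With $y$ as in (9), we have $x=\nu+Qy+Px$. Define the finite numbers

$$m_+=\max(M,\sup x,\sup y),\qquad m_-=\max(0,-\inf x,-\inf y).$$

Where $\nu=0$, both $y=Qy$ and $x=Qy+Px$ are at most $\kappa m_+$. Where $\nu\ne0$, we have $x\le M$ and $y=x-Px\le M+\kappa m_-$. Since $\kappa<1$, it follows that

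$$m_+\le M+\kappa m_-.\tag{12}$$

Where $\nu\ge0$, both $y$ and $x$ are at least $-\kappa m_-$. Where $\nu<0$, we have $x\ge\kappa M\ge0$ and, by (12),

$$y=x-Px\ge\kappa M-\kappa m_+\ge-\kappa^2m_-.$$

Hence $m_-\le\kappa m_-$, so that $m_-=0$ and $m_+=M$.

It follows that $x\le M$ and $0\le x-\nu=Qy+Px\le\kappa M$ everywhere. At a point with $\nu<0$, we would get $\nu\ge x-\kappa M\ge0$. So there is no such point. □

### A.3. Proof of Lemma 3

Write $L=\log(pT)\ge1$. The range of $h$ implies that $T$ is large, and that

$$L^3\le h^3T,\qquad LT^{-1/2}\le h.\tag{13}$$

Define finite signed measures

$$X_j(\mathrm dt)=\mathbb 1_{[0,T]}(t)\Big\{\frac{\mathrm dN_j(t)}{\Lambda_j}-\mathrm dt\Big\},\qquad D_{j,k}(I)=\frac1T\int X_k(t-I)\,X_j(\mathrm dt).$$

We use the following concentration result, which is proved in Section A.4.

**Lemma 4** *Under the conditions of Lemma 3, the following hold with probability at least $1-(pT)^{-1}$, for all $j,k,t$ and all intervals $I$ of length at most $h$:*

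$$|X_j|([t,t+1])\le CL,\qquad|X_j(\mathbb R)|\le CL\sqrt T,\tag{14}$$

$$\Big|D_{j,k}(I)-\mathbb 1\{j=k,\,0\in I\}\frac{\widehat\Lambda_j}{\Lambda_j^2}-\int_IR_{j,k}\Big|\le Ch^2.\tag{15}$$

**Proof of Lemma 3.** We work on this event. All $O(\cdot)$ bounds are uniform. Since $1-\rho\ge\mu_{\min}/\Lambda_{\max}$, Lemma 1 bounds $R$ and its Lipschitz constant by $C$. By (13) and (14), $w_k:=\widehat\Lambda_k/\Lambda_k=1+O(h)$, so we may assume that $w_k\in[1/2,2]$.

*Part (a).* Divide the double integral in (3) by $T\Lambda_j\Lambda_k$, and expand $\mathrm dN_j/\Lambda_j=X_j(\mathrm dt)+\mathrm dt$. This gives $D_{j,k}(I_m)$, a deterministic term $h+O(h/T)$, and two mixed terms.

Each mixed term is $T^{-1}$ times the integral, against $X_j$ or $X_k$, of a function with values in $[0,h]$ that equals $h$ on $[B,T-B]$. By (14) it is $O(h^2)$. Hence the quantity maximized in (3) equals $R_{j,k}(u)+O(h)$ for every $u\in I_m$. This proves (a).

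*Part (b): the quadratic form.* Let $\alpha_{k,m}$ be $h\Lambda_k$ times the value of $a_k$ on $I_m$. Let $Y_{k,m}(t)=h^{-1}X_k(t-I_m)$, and let $\bar Y_{k,m}$ be its average over $[B,T]$. On that interval, $\lambda^a=a_0+\sum\alpha_{k,m}(Y_{k,m}+1)$. Minimizing over $a_0$ reduces (4) to minimizing

$$\tfrac12\alpha^{\mathrm T}G\alpha-g^{\mathrm T}\alpha+\tau\sum_{k,m}w_k|\alpha_{k,m}|,\tag{16}$$

where

$$G=\frac1T\int_B^T(Y-\bar Y)(Y-\bar Y)^{\mathrm T}\,\mathrm dt,\qquad g=\frac{\Lambda_j}T\int_B^T(Y-\bar Y)\,X_j(\mathrm dt).$$

The function $Y_{k,m}$ is bounded by $CL/h$, vanishes outside $[0,T+B]$, and has integral $X_k(\mathbb R)$. Thus $\bar Y_{k,m}=O(h)$. Dropping $\bar Y$ and extending the integrals to $\mathbb R$ changes each entry of $G$ and $g$ by $O(h+L^2/(h^2T))=O(h)$. The resulting entries are

$$h^{-2}\int_{I_{m'}}D_{l,k}(I_m-v)\,\mathrm dv\qquad\text{and}\qquad\Lambda_jh^{-1}D_{j,k}(I_m).$$

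By (15), for all $u\in I_m$ and $v\in I_{m'}$,

$$G_{(k,m),(l,m')}=\mathbb 1\{(k,m)=(l,m')\}\frac{w_k}{h\Lambda_k}+R_{l,k}(u-v)+O(h),\qquad g_{k,m}=\Lambda_jR_{j,k}(u)+O(h).$$

Write $a=(a_1,\dots,a_p)$. Using (8), we obtain, for every $\alpha$ and every $u\in I_m$,

$$(g-G\alpha)_{k,m}=\{U(\omega_{j,\cdot}-a)\}_k(u)-(w_k-1)a_k(u)+O\{h(1+\|\alpha\|_1)\}.\tag{17}$$

*Part (b): the size of a solution.* Let $a^*$ consist of the bin averages of $\omega_{j,\cdot}$. Its coefficients satisfy $\|\alpha^*\|_1=\rho_j\Lambda_j\le\Lambda_{\max}$.

Each difference $\omega_{j,l}-a_l^*$ is bounded by $\theta_0h$ and integrates to zero on every bin. Moreover, $\sum_l\Lambda_l\int|\omega_{j,l}-a_l^*|\le2\Lambda_{\max}$. As $R$ is Lipschitz, it follows that $U(\omega_{j,\cdot}-a^*)=O(h)$. Hence (17) gives $\|g-G\alpha^*\|_\infty\le Ch\le\tau/4$.

By convexity, any $\alpha$ at which (16) is no larger than at $\alpha^*$ satisfies

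$$\frac\tau2\|\alpha\|_1\le2\tau\|\alpha^*\|_1+\frac\tau4\big(\|\alpha\|_1+\|\alpha^*\|_1\big).$$

So a minimizer exists, and every minimizer has $\|\alpha\|_1\le9\Lambda_{\max}$.

*Part (b): optimality.* At a minimizer, $(g-G\alpha)_{k,m}=\tau w_kz_{k,m}$, where $|z_{k,m}|\le1$, and $z_{k,m}=\operatorname{sign}\alpha_{k,m}$ if $\alpha_{k,m}\ne0$. The bound on $\|\alpha\|_1$ gives $U(\omega_{j,\cdot}-a)=-a+O(1)$. Thus (17) implies $|a_k(u)|\le\tau+C$. Substituting this back into (17) gives

$$x_k(u)=\tau z_{k,m}+O\{h(1+\tau)\}.$$

The error is at most $\eta\tau$ when $h\le c\eta$ and $\tau\ge Ch/\eta$. This proves (10). □

### A.4. Proof of Lemma 4

As in Hansen, Reynaud-Bouret and Rivoirard (2015), we control local counts through the cluster representation and then use a martingale inequality. Let $\mathrm dM_j=\mathrm dN_j-\lambda_j\,\mathrm dt$. For predictable $H$ with $|H|\le K$, Bernstein's inequality (van de Geer, 1995, Lemma 2.1) gives

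$$\mathbb P\Big(\Big|\int_0^TH\,\mathrm dM_j\Big|\ge z,\ \int_0^TH^2\lambda_j\,\mathrm dt\le v\Big)\le2\exp\Big(-\frac{z^2}{2v+2Kz}\Big).\tag{18}$$

**Proof.** Each of the first three steps discards an event of probability at most $(3pT)^{-1}$.

*Step 1: local counts and intensities.* For a non-negative vector function $F$, write $\|F\|_\Lambda=\sum_k\Lambda_k\int F_k$. We claim that, for a small constant $c_0$,

$$\max(\|F\|_\infty,\|F\|_\Lambda)\le c_0\quad\Longrightarrow\quad\mathbb E\exp\Big(\sum_k\int F_k\,\mathrm dN_k\Big)\le e.\tag{19}$$

Consider the cluster started by an event of node $k$ at time $t$. Let $\varphi^{(n)}_k(t)$ be the logarithm of the exponential moment of the sum of $F$ over its first $n$ generations. Then $\varphi^{(0)}=0$, and

$$\varphi^{(n+1)}_k(t)=F_k(t)+\sum_l\int\omega_{l,k}(v)\big\{e^{\varphi^{(n)}_l(t+v)}-1\big\}\,\mathrm dv.$$

Put $\rho_*=1-\mu_{\min}/\Lambda_{\max}$ and $\chi=2/(1+\rho_*)$, so that $\chi>1$ and $\chi\rho_*<1$. Choose $z_0>0$ such that $e^z-1\le\chi z$ on $[0,z_0]$. We have $\sum_k\Lambda_k\Omega_{l,k}\le\rho_*\Lambda_l$ and $\omega_{l,k}\le C\Lambda_l$. Hence, as long as $\|\varphi^{(n)}\|_\infty\le z_0$,

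$$\|\varphi^{(n+1)}\|_\Lambda\le c_0+\chi\rho_*\|\varphi^{(n)}\|_\Lambda,\qquad\|\varphi^{(n+1)}\|_\infty\le c_0+C\|\varphi^{(n)}\|_\Lambda.$$

For small $c_0$, induction gives $\|\varphi^{(n)}\|_\Lambda\le c_0/(1-\chi\rho_*)$ and $\|\varphi^{(n)}\|_\infty\le z_0$ for all $n$. Spontaneous events form independent Poisson processes. The logarithm of the expectation in (19) is therefore

$$\lim_n\sum_k\mu_k\int\big(e^{\varphi_k^{(n)}}-1\big)\le\frac{\chi c_0}{1-\chi\rho_*}\le1.$$

Apply (19) to small multiples of two kinds of function. The first is the indicator of one node and one unit interval with integer endpoints meeting $[-b-1,T+b]$. The second is $F_k=\omega_{j,k}(t-\cdot)$, for $t\in p^{-1}\mathbb Z\cap[0,T+b]$. By Markov's inequality and a union bound, all of the corresponding counts and intensities are at most $CL$.

Between grid points, $\lambda_j$ changes by at most $\theta_0p^{-1}\sum_kN_k([t-b-1,t])\le CL$. We conclude that $\lambda_j\le CL$ on $[0,T+b]$, and that the first bound in (14) holds.

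*Step 2: innovations.* Let $\xi=X-\Pi*X$, so that $X=\Gamma*\xi$. Every row of $\Gamma$ has mass at most $(1-\rho_*)^{-1}$. By (1),

$$\xi_j(\mathrm dt)=\Lambda_j^{-1}\mathbb 1_{[0,T]}(t)\,\mathrm dM_j(t)+e_j(t)\,\mathrm dt,$$

where the boundary term $e_j$ vanishes outside $[0,b]\cup[T,T+b]$ and satisfies $|e_j|\le1+\lambda_j/\Lambda_j\le CL$. In particular, $|\xi_j|([t,t+1])\le CL$.

Taking $H=1$ in (18) gives $|M_j([0,T])|\le CL\sqrt T$ for all $j$. The same bound follows for $\xi_j(\mathbb R)$, and then for $X_j(\mathbb R)$. This completes (14). It also shows that $N_j([0,T])$, $\int_0^T\lambda_j$ and $|\xi_j|(\mathbb R)$ are at most $CT$.

*Step 3: covariances of the innovations.* Define $Z_{j,k}(I)=T^{-1}\int\xi_k(t-I)\,\xi_j(\mathrm dt)$. This measure is supported on $[-T-b,T+b]$.

First let $I=(u,u']\subset(0,T+b+1]$ have endpoints in $T^{-1}\mathbb Z$ and length at most $3h$. The process $H(t)=\xi_k(t-I)$ is adapted and left-continuous. On the events retained so far,

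$$|H|\le CL,\qquad\int|H|\le ChT,\qquad\int_0^TH^2\lambda_j\le CL^2hT,\qquad\int|He_j|\le CL^2.$$

Apply (18) to $H$ clipped at $\pm CL$, and take a union bound over at most $Cp^2T^4$ choices of $(j,k,I)$. By (13),

$$|Z_{j,k}(I)|\le C\Big(\sqrt{L^3h/T}+L^2/T\Big)\le Ch^2.\tag{20}$$

Each $\xi_j$ is the sum of a non-negative atomic measure and a density bounded by $CL$ on $[0,T+b]$. Therefore $Z_{j,k}$ becomes non-negative after adding $CL^2$ times Lebesgue measure. Sandwiching an interval between grid intervals thus costs at most $CL^2/T$.

This extends (20) to all intervals in $(0,\infty)$ of length at most $h$. By symmetry, it holds for those in $(-\infty,0)$. Almost surely no two events coincide, so

$$Z=\widehat A\,\delta_0+Z^\circ,\qquad\widehat A=\operatorname{diag}(\widehat\Lambda_j/\Lambda_j^2),$$

where $|Z^\circ_{j,k}(I)|\le Ch^2$ for every interval $I$ of length at most $h$.

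*Step 4: conclusion.* Since $X=\Gamma*\xi$,

$$D=\Gamma*\widehat A\,\Gamma^\dagger+\Gamma*Z^\circ*\Gamma^\dagger.$$

On an interval of length at most $h$, each entry of the second term is bounded by $(1-\rho_*)^{-2}Ch^2$. The first term is $\widehat A\delta_0$ plus a density. Since $\Gamma$ is non-negative and $\widehat A_{j,j}=\{1+O(h)\}/\Lambda_j$, comparison with (6) shows that this density is $\{1+O(h)\}R$ entrywise. As $R$ is bounded, (15) follows. □
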